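# The I/O Span of Joining B-Trees in the Fork-Join I/O Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Many parallel algorithms on search trees are built from *join*, which concatenates two trees around a middle key. Goodrich, Gu, Kitagawa and Sun (ISAAC 2025) introduced the Fork-Join I/O Model and showed that B-trees equipped with lists of their spine nodes can be joined in $O(\log_2\log_B n)$ I/O span, where $n$ is the number of keys and $B$ is the block size.

This paper determines how far that bound can be improved. We consider deterministic algorithms that store the trees explicitly and have no data races between calls on different trees. For these, the optimal worst-case I/O span of joining up to $d$ preprocessed B-trees is

$$\Theta\left(\log_B d+\sqrt{\log_B\log_B n}\right).$$

The lower bound allows arbitrary auxiliary data and any amount of work. Even if races are allowed, we show that for constant $B$ a single join needs $\Omega(\log\log n/\log\log\log n)$ cell probes in the worst case. Both lower bounds extend to AVL, red-black and weight-balanced trees.

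## 1 Introduction

Given balanced search trees $X$ and $Y$ and a key $k$ that separates them, $\mathsf{Join}(X,k,Y)$ returns a balanced tree on $X\cup\{k\}\cup Y$. Splitting, union, intersection and difference can all be expressed through this function [3]. The textbook algorithm walks down a spine of the taller tree to the height of the shorter one. On B-trees this takes up to $\Theta(h)$ I/Os, where $h=\lceil\log_B n\rceil$ throughout.

The walk can be avoided by keeping an index of each spine, an idea used by Kaplan and Tarjan [11] and by Akhremtsev and Sanders [1]. Goodrich, Gu, Kitagawa and Sun [10] made it the core of their parallel B-tree algorithms. After $O(h)$ I/Os of preprocessing per tree, they join up to $B$ trees in $O(\log_2 h)$ I/O span. Repeating this gives their $\mathsf{MultiJoin}$ of $d$ trees, with $O(\log_B d\cdot\log_2h+h)$ I/O span and $O(dh)$ I/O work, preprocessing included.

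It is natural to suspect that the $\log h$ term is an artifact. Joins take constant amortized time after preprocessing, and constant parallel time on a PRAM whose processors keep tending the spines between calls [1]. They also take constant worst-case time if one gives up the usual balance conditions [6]. We ask whether some better index lets B-trees be joined in constant I/O span.

### Our Results

We show that no index does, and we find the exact order of growth. The theorems use two conditions, defined in Section 3.

- An implementation is *explicit* if the nodes of each output are input nodes or newly allocated blocks, and calls leave the nodes of other trees alone. Preprocessing may build any auxiliary data, and may change the height of a tree by $O(\sqrt h)$.
- It is *race-free* if calls on different trees can run in parallel without data races.

All bounds are worst-case bounds over forests of at most $n$ keys.

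**Theorem 1 (Span Lower Bound).** *Every deterministic, explicit, race-free implementation of $\mathsf{Join}$ on B-trees with I/O work $W$ and I/O span $S$ satisfies $S\log(BW)=\Omega(\log h)$. In particular, $S=\Omega(\sqrt{\log_Bh})$.*

**Theorem 2 (Work Lower Bound).** *Every deterministic, explicit implementation of $\mathsf{Join}$ on B-trees, race-free or not, has I/O work $\Omega(\log h/\log(B\log h))$.*

Neither theorem treats keys or pointers as indivisible. With $B=O(1)$, both also hold for AVL, red-black and weight-balanced trees. The next theorem gives the matching algorithm.

**Theorem 3 (Multi-Join).** *For every integer $1\le D\le\lceil\log h\rceil$, there is a deterministic, explicit, race-free implementation for B-trees with the following costs. Preparing a tree takes $O(h)$ I/Os. Joining $d$ prepared trees into one prepared tree takes*

$$O\left(\log_Bd+D+\frac{\log_Bh}{D}\right)\text{ I/O span}\quad\text{and}\quad O\left(dD\left(1+\frac{h^{1/D}}{B}\right)\right)\text{ I/O work.}$$

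**Corollary 4.** *Among deterministic, explicit, race-free implementations, the optimal I/O span for joining up to $d\ge2$ prepared B-trees is $\Theta(\log_Bd+\sqrt{\log_Bh})$. It is attained with $O(d\sqrt{h\log h})$ I/O work.*

In particular, the multiplicative $\log_2h$ of [10] becomes an additive $\sqrt{\log_Bh}$, and no further reduction is possible under these conditions. Taking $D=\lceil\log_Bh\rceil$ instead gives $O(d\log_Bh)$ I/O work. For two trees, this matches Theorem 2 whenever $B\ge(\log h)^{\Omega(1)}$.

The lower bounds start from trees of decreasing heights. Once these are joined, the right spine of the result consists of stretches inherited from each of them. One more join can be forced to modify any stretch we choose, so it must find out which tree that stretch came from. The main step is to show that this takes many *dependent* rounds of I/Os, even when each round reads many blocks.

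## 2 Preliminaries

**Notation.** We write $\log$ for $\log_2$ and $[P]$ for $\{1,\dots,P\}$. We assume $n\ge B^2$. In asymptotic bounds, $\log_Bx$ means $\max(1,\log_Bx)$. All keys in the forest are distinct.

**B-trees.** A node is an alternating list of child pointers and keys that fits in one block. Its *degree* is its number of keys plus one. Degrees lie in $[a,b]$, except that the root may have any degree in $[2,b]$. Here $a\ge2$, $b\ge2a-1$, and $a,b=\Theta(B)$. We include the least forgiving case $b=2a-1$, in which nodes may be only half full, as in [10]. All leaves are on level 1, and the level of the root is the height.

**Ranks.** The lower bounds use only one property of B-trees. Each subtree has a *rank* determined by its stored contents, and the empty tree has rank 0. For some constant $\gamma$, every child subtree of a node of rank $\rho$, whether empty or not, has rank in $[\rho-\gamma,\rho-1]$. Suitable ranks are:

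- the height, for B-trees and AVL trees;
- twice the black height, plus one if the root is red, for red-black trees;
- $\log_{1/(1-\alpha)}(\text{size}+1)$, for $\alpha$-weight-balanced trees.

By descending in a large tree, we can find a valid tree whose rank is within $\gamma$ of any positive target.

Related work is discussed in Appendix A.

## 3 Joins in the Fork-Join I/O Model

**Costs.** Memory consists of $\Theta(\log n)$-bit words, grouped in blocks of $B$ words. A key or an address fits in a word. An I/O reads or writes any chosen words of one block. An I/O has unit cost, as does forking or synchronizing up to $B$ threads. Local computation is free. The *I/O work* is the total cost, and the *I/O span* is the cost of the longest chain of dependences.

As in [10], a parent can gather $O(1)$ words from each child thread, and parallel threads may write different words of the same block.

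We use two consequences of the model. First, the worst-case work $W$ and span $S$ satisfy $S\le W\le B^S$. Second, under a lock-step schedule with a fixed rule for conflicts, a call finishes in $S$ *rounds*. The addresses it accesses in a round are determined by its arguments and the words it read in earlier rounds. The lower bounds run every call in this way.

**Implementations.** A tree enters the forest through a procedure $\mathsf{Prepare}$, which returns a *handle* of $O(1)$ words. $\mathsf{Prepare}$ may take any amount of time and build any auxiliary data. It may also reshape the tree, provided the rank changes by $O(\sqrt h)$.

A call to $\mathsf{Join}$ starts with only two handles and a middle key. It may destroy its arguments, and it returns the handle of a valid tree. An allocator may return any fresh addresses, so we let each call allocate from a blank region reserved for its middle key.

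An implementation of this form is **explicit** if:

1. each node is a block holding its keys, its child pointers and any further fields, with unused key slots blank;
2. each node of the tree returned by $\mathsf{Join}$ is a node of an argument or a block allocated by that call;
3. no call alters the nodes of a tree that is not one of its arguments.

Thus auxiliary data can guide a join, but it cannot supply ready-made subtrees.

An implementation is **race-free** if, whenever programs that use pairwise disjoint sets of trees and middle keys run in parallel, no word written by one is accessed by another. This places no restriction on the threads within a single call.

## 4 Lower Bounds

Fix a deterministic, explicit implementation with I/O work $W$. Put $q=BW$, so that a call accesses at most $q$ words. We assume that $h$ exceeds a suitable constant, since the theorems are otherwise trivial.

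### 4.1 What a Join Must Touch

The nodes of a tree just after $\mathsf{Prepare}$ are called *original*. A call *touches* an original node if it writes to that node's block, or writes one of that node's keys anywhere in memory. One call touches at most $2q$ original nodes.

**Lemma 5.** *Let $F$ be obtained from prepared trees $T_1<\dots<T_L<Q$ by $L$ calls to $\mathsf{Join}$, in any order. Put*

$$m=2qL,\qquad t=\lceil\log(m+1)\rceil,\qquad g=\gamma(t+1).$$

*Suppose that $Q$ has rank $\lambda\ge4g$, that $T_i$ has rank at least $\lambda+4g$, and that $T_{i+1},\dots,T_L$ have rank at most $\lambda$. Then one of the calls touches a node of $T_i$ whose original rank is in $[\lambda-4g,\lambda+4g]$.*

*Proof.* The calls touch at most $m$ original nodes and write at most $m$ blocks. We begin with three observations.

(a) An untouched original node is a node of $F$, with unchanged contents. Its keys must appear in the output of every call that receives them. They are never written, so by explicitness they can appear only in their original block. Hence an original subtree with no touched node is a subtree of $F$. We call such a subtree *intact*.

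(b) A subtree of $F$ with no written node is an original subtree. This is because an allocated block must be written before it can be a node.

(c) Suppose at most $m$ nodes of a tree are marked, and take a node of rank $\rho>\gamma t$. At least $2^t>m$ disjoint nonempty subtrees are rooted $t$ edges below it, so one of them has no marked node. That subtree has rank at least $\rho-\gamma t$.

Assume that no node of $T_i$ in the stated window is touched. On the right spine of $T_i$, choose a node $v$ with rank in $[\lambda+3g,\lambda+4g]$ and a node $v'$ with rank in $[\lambda-3g,\lambda-2g]$. By (a), the path of last children from $v$ to $v'$ is also present in $F$.

By (c), each of $v$ and $v'$ has an intact subtree $t$ edges below it. The paths to these subtrees stay inside the window, so they too are present in $F$. Therefore

$$\operatorname{rank}_F(v)\ge\lambda+2g+\gamma\qquad\text{and}\qquad\operatorname{rank}_F(v')<\lambda-g.$$

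Let $\kappa$ be the last key of $v'$. By (c), $Q$ has an intact subtree of rank greater than $\lambda-g$. Its root has too large a rank to lie in the $F$-subtree of $v'$. Its keys exceed $\kappa$, and every key exceeding $\kappa$ in the $F$-subtree of $v$ lies below $v'$. So this root is outside the $F$-subtree of $v$, and $v$ is not on the right spine of $F$.

Some proper ancestor of $v$ therefore has a child $u$ to the right of the path to $v$, and

$$\operatorname{rank}_F(u)\ge\operatorname{rank}_F(v)-\gamma\ge\lambda+2g.$$

By (c) and (b), there is an original subtree of rank greater than $\lambda$ below $u$. All its keys exceed $\kappa$. But an original subtree whose keys exceed $\kappa$ lies below $v'$ in $T_i$, or in one of $T_{i+1},\dots,T_L,Q$. Its rank is then at most $\lambda$, a contradiction. ∎

### 4.2 The Hard Instance

Let $L$ be an integer with $q\le L\le h^{1/10}$, and define $m$ and $g$ as in Lemma 5. Then $m\le2h^{1/5}$ and $g=O(\log h)$. For some $\delta=\Theta(\sqrt h)$, we can obtain a prepared tree whose rank is within $\delta$ of any positive target. Put

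$$M=m+1,\qquad P=\lceil\sqrt n\rceil,\qquad\rho_i=5\delta(M+1)(L-i+1).$$

For each $i\in[L]$, we create:

- a *pool* of $P$ trees $T_{i,1},\dots,T_{i,P}$ with target rank $\rho_i$;
- middle keys $k_{i,1},\dots,k_{i,P}$;
- *test trees* $Q_{i,1},\dots,Q_{i,M}$, where $Q_{i,s}$ has target rank $\rho_i-5\delta s$.

In key order, pool 1 comes first, then its middle keys, then pool 2, and so on. After these come one more key $k^*$ and all the test trees. When the last tree that went into a left argument is $T_{i,p}$, we use $k_{i,p}$ as the middle key.

All ranks are $O(h^{4/5})$, so each tree has at most $B^{O(h^{4/5})}\le n^{1/4}$ keys. The forest thus has at most $n$ keys. The *base memory* is the memory after all these trees have been prepared.

Given a tree $F$ formed by joining one tree from each pool, *test* $(i,s)$ is the call $\mathsf{Join}(F,k^*,Q_{i,s})$. Each test is run on its own copy of the memory.

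**Lemma 6.** *Let $F$ be formed by joining $T_{1,z_1},\dots,T_{L,z_L}$ in any order. For every $i$, some test $(i,s)$ touches a node of $T_{i,z_i}$.*

*Proof.* Targets are at least $5\delta$, and distinct targets differ by at least $5\delta$. The corresponding ranks therefore differ by at least $3\delta>8g$. So Lemma 5 applies to each $Q_{i,s}$, and the $M$ resulting windows are disjoint.

The calls that built $F$ touch at most $m<M$ original nodes. They therefore miss the window of some $Q_{i,s}$, and the touch guaranteed by Lemma 5 is made by test $(i,s)$. ∎

### 4.3 The Span Lower Bound

Now assume that the implementation is race-free and has span $S$. Let $c$ be an integer constant, fixed in Lemma 8, and put

$$K=16c(S+1)q,\qquad L=K^{S+1}.$$

Suppose for contradiction that $L\le h^{1/10}$, so that the instance above exists.

**Building the tree.** The *hierarchy* is the complete $K$-ary tree of depth $S+1$ with leaves $1,\dots,L$. Choose $z\in[P]^L$ uniformly at random, and give leaf $i$ the tree $T_{i,z_i}$. We process the internal nodes in order of decreasing depth. Each one joins the trees of its children from left to right, and the root obtains $F$.

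Let $\Pi_x$ be the program consisting of the calls made in the subtree of a hierarchy node $x$. Let $\Phi(x)$ be the set of words that $\Pi_x$ writes.

The programs of the nodes at one depth use disjoint trees and keys, and our order of calls is a valid parallel schedule for them. By race-freedom, each behaves as if it ran alone on the base memory. In particular, $\Phi(x)$ and the values written there depend only on the coordinates of $z$ below $x$.

**Lemma 7.** *A fixed word belongs to $\Phi(x)$ with probability at most $L/P$.*

*Proof.* Suppose the word belongs to $\Phi(x)$ for some choice $z^0$. If $z$ differs from $z^0$ in every coordinate below $x$, then the two versions of $\Pi_x$ could be run in parallel. They therefore write disjoint sets of words. So $z$ must agree with $z^0$ in one of at most $L$ coordinates. ∎

**Running the tests.** Run all $LM$ tests. Let $A_j$ be the set of words accessed by any of them in its first $j$ rounds, so $|A_j|\le LMq$. For $0\le j\le S$, define

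$$E_j=\{x\text{ at depth }j:\ \Phi(x)\cap A_j\ne\emptyset\}.$$

Let $E_{S+1}$ be the set of leaves $i$ such that some test touches a node of $T_{i,z_i}$.

We have $E_0=\emptyset$, whereas Lemma 6 gives $|E_{S+1}|=L$. The next lemma shows that the tests cannot descend the hierarchy this quickly.

**Lemma 8.** *For each $0\le j\le S$, with probability at least $1-1/n$,*

$$|E_{j+1}|\le K|E_j|+8cqK^j.$$

*Proof.* The nodes at depths less than $j$ make $K^j-1$ calls in total. Let $U_j$ list the words written by these calls, together with their final values and the handle of $F$. Call $(E_j,U_j)$ the *true certificate*. It can be described in $O(qK^j\log n)$ bits. So for a suitable constant $c$, it belongs to a fixed family of at most $n^{cqK^j}$ candidates.

For a candidate $(E,U)$, start from the base memory, apply the writes of $\Pi_x$ for every $x\in E$, and then apply $U$. Simulate the first $j$ rounds of every test on this memory, and define a *prediction* as follows.

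- If $j<S$, it is the set of words accessed so far or about to be accessed in round $j+1$.
- If $j=S$, it is the set of pool trees that the tests touch.

If the simulation is invalid or the prediction has more than $2LMq$ elements, we take the prediction to be empty.

The true certificate gives the correct prediction. Indeed, the simulated memory can differ from the real one only on the sets $\Phi(x)$ with $x$ at depth $j$ and $x\notin E_j$. These sets avoid $A_j$, so each test reads the same values in its first $j$ rounds as it does in the real execution.

Now fix any candidate $(E,U)$, and condition on the coordinates of $z$ below $E$. This fixes the prediction. Consider the nodes $y$ at depth $j+1$ whose parent is not in $E$. If $j<S$, say that $y$ is *hit* when $\Phi(y)$ meets the prediction. If $j=S$, say that the leaf $y$ is *hit* when $T_{y,z_y}$ is in the prediction.

These events depend on disjoint sets of unconditioned coordinates, so they are independent. Each has probability at most $p=2L^2Mq/P$, by Lemma 7 when $j<S$ and directly when $j=S$. Since $L$, $M$ and $q$ are at most polylogarithmic in $n$, we have $Lp\le n^{-1/4}$.

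With $\tau=8cqK^j$, the probability that at least $\tau$ nodes are hit is at most

$$\binom L\tau p^\tau\le n^{-\tau/4}=n^{-2cqK^j}.$$

By a union bound, with probability at least $1-1/n$ no candidate has $\tau$ hits. Every node of $E_{j+1}$ is either a child of a node of $E_j$ or is hit for the true certificate. The bound follows. ∎

*Proof of Theorem 1.* Since $S+1<n$, some choice of $z$ satisfies Lemma 8 for all $j$. Dividing by $K^{j+1}$ and summing over $j$ gives

$$\frac{|E_{S+1}|}{L}\le(S+1)\frac{8cq}{K}=\frac12,$$

which contradicts Lemma 6. Therefore $K^{S+1}>h^{1/10}$.

As $S\le W$, we have $\log K=O(\log(BW))$, and so $S\log(BW)=\Omega(\log h)$. Substituting $W\le B^S$ gives $S^2\log B=\Omega(\log h)$. ∎

Theorem 2 uses the same instance. We prove it in Appendix B.

## 5 A Matching Multi-Join

We first show that a join needs only a constant number of changes to the tree, and that these can be planned without reading any node. We then plan all $d-1$ joins before locating the nodes involved, so that the search for those nodes is paid for only once in the span.

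In this section, the empty tree is treated as a leaf of degree 1. The trees do not store subtree sizes.

### 5.1 Joining Two Trees with Constantly Many Changes

The *frame* of a tree consists of the first two and the last two nodes of each level. These fill four *slots* per level, which may coincide or be empty near the root and above it.

In a tree of height $H$, a level $\ell\le H-2$ is *deep*. A deep level has at least four nodes, so its left pair and right pair are disjoint. The two nodes of each pair are siblings.

To stop cascades of node splits, we use a redundant counter in the manner of [7, 11]. Its digits are assigned to pairs of nodes, because a single full node cannot be split in advance when $b=2a-1$. A pair on a deep level has digit

- 2 if its degrees sum to $2b$;
- 1 if they sum to $2b-1$;
- 0 otherwise.

This gives a left string and a right string of digits, indexed by level. A *defect* consists of two 2s in one string with only 1s, or nothing, between them. A tree without defects is *regular*.

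We describe three procedures for the right side. The left side is symmetric.

**$\mathsf{Absorb}(\ell)$.** This is called when the last node of level $\ell$ has gained a child. If $\ell$ is deep, we require that its digit was at most 1, and we redistribute the children of the right pair evenly. Otherwise we use ordinary overflow handling on the top two levels, which may create a new root.

**$\mathsf{Carry}(\ell)$.** This applies when the digit of level $\ell$ is 2 and level $\ell+1$ does not have digit 2. We redistribute the $2b$ children of the pair among three nodes. The first gets $a$ children, and the other two share the rest evenly. Then we call $\mathsf{Absorb}(\ell+1)$. Since $2a\le2b-a\le2b-2$, the new nodes are valid and the digit of level $\ell$ becomes 0.

**$\mathsf{Repair}$.** While some string has a defect, we take its highest defect and carry at the upper 2.

**Lemma 9.** *On a tree with $e$ defects, $\mathsf{Repair}$ makes at most $2e+4$ carries.*

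*Proof.* Let $\ell$ be the level of the chosen 2. Above it, the string has zero or more 1s, followed by a 0 or by the end of the string. So the carry is permitted.

The carry removes the defect and raises the digit of level $\ell+1$ by at most one. If that digit becomes 2, it has a 0 just below it, and only 1s above it up to a 0 or the end. If it becomes 1, the 0 on level $\ell$ prevents a defect from passing through it. So new defects arise only when the height grows. In that case each string gains one digit, which creates at most two defects in total.

Just after the height grows, the children of the root have total degree $b+1$. It can grow again only when this total reaches at least $2(b+1)$, which takes at least $b+1\ge4$ more carries. Thus, if $N$ carries increase the height $I$ times, then $I\le1+N/4$ and $N\le e+2I$. Hence $N\le2e+4$. ∎

Let $X$ and $Y$ be regular, and let $Y$ have height $\lambda$, at most the height of $X$. The other case is symmetric. We join them as follows.

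1. If level $\lambda+1$ of $X$ has right digit 2, call $\mathsf{Carry}(\lambda+1)$. Regularity permits this.
2. Append $k$ and the contents of the root of $Y$ to the last node on level $\lambda$ of $X$. If its degree exceeds $b$, split it in half. Then call $\mathsf{Absorb}(\lambda+1)$, or create a new root if this node was the root.
3. Call $\mathsf{Repair}$.

The *header* of a tree records its height and the degrees of its frame nodes. It has $O(h\log B)=O(\log n)$ bits, so it fits in $O(1)$ words.

**Lemma 10.** *This procedure returns a regular B-tree and has the following properties.*

*(i) It performs $O(1)$ operations. Each one cuts $O(1)$ frame nodes in $O(1)$ places and reassembles the pieces, adding $O(1)$ keys or pointers.*

*(ii) Every frame node of the result is a frame node of an argument or a new node. The operations and the new header are determined by the two input headers.*

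*(iii) There are $O(1)$ critical levels. On each interval of noncritical levels, each slot of the result is inherited from the same slot of a single argument.*

*Proof.* The node formed in Step 2 has degree at most $2b$. If it is split, its degree is at least $b+1\ge2a$, so both halves are valid. Step 1 ensures that $\mathsf{Absorb}$ is permitted.

After Step 2, the right string consists of the right string of $Y$, followed by $O(1)$ digits, followed by a top part of the right string of $X$ with $O(1)$ digits changed or added. The left string is that of $X$ with $O(1)$ digits added. A position belongs to at most two defects, so there are $O(1)$ defects. Lemma 9 now gives regularity and (i).

Every operation acts on frame nodes and depends only on their degrees. No operation removes a node, except that the root of $Y$ is fused into another node. Below level $\lambda$, the left slots come from $X$ and the right slots from $Y$. Above it, all slots come from $X$. These statements can fail only on levels where an operation acts. This proves (ii), and it proves (iii) if we declare those levels, including $\lambda$, to be critical. ∎

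### 5.2 Algorithm Description

Let $\bar H=\Theta(h)$, with $\bar H\ge h$, bound the height of every tree. Put $f=\lceil\bar H^{1/D}\rceil$.

For each of the four slots, a prepared tree keeps an *index* that maps each level in $[\bar H]$ to the address of the node in that slot. An index is a tree of depth $D$ whose nodes are arrays of at most $f$ entries. All indexes have the same shape, and each index node covers a fixed interval of levels. A lookup takes $O(D)$ I/Os.

The handle holds the root address, the header and the four index roots. $\mathsf{Prepare}$ reads the frame, calls $\mathsf{Repair}$ and writes the indexes.

To join $d$ trees, we arrange them in $\lceil\log_Bd\rceil$ *stages*. Each stage groups up to $B$ consecutive results of the previous stage, called the *members* of the group. The algorithm has four steps.

**Step 1: Planning.** We visit the groups bottom-up. A group with $e$ members gathers their headers and middle keys. It simulates its $e-1$ joins locally, using Lemma 10(ii), and allocates the new nodes. It then stores a *plan* with two parts.

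The first part describes each new or modified node as a list of *slices*. A slice is a range of words from a frame node of a member, a single key, or a pointer to a frame node or new node. Frame nodes of members are named by triples (member, slot, level). By Lemma 10(i), there are $O(e)$ slices.

The second part maps each slot and level of the group's result to a new node or to a triple. By Lemma 10(iii), this map has $O(e)$ pieces. The whole plan thus occupies $O(1)$ blocks.

The group returns its header and the set of all critical levels of the joins in or below it. This set is a bit mask of $O(1)$ words.

**Step 2: Locating.** To *trace* a triple, we follow the maps down through the stages, reading one plan per stage. The trace ends at a new node, or at a slot of an input tree, whose index gives the address.

In parallel, we trace the final root and every triple named in the first part of any plan. Each group gathers its addresses into its plan.

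**Step 3: Copying.** We visit the groups bottom-up again. A group forks one thread per slice to save that slice in scratch space. After synchronizing, it forks again to write the slices to their destinations, set the degrees and blank the unused slots.

**Step 4: Indexing.** Let $\Gamma$ be the final set of critical levels. A *gap* is a maximal interval of levels outside $\Gamma$. By Lemma 10(iii) and induction, on each gap each final index agrees with the index of a single input tree.

Call an index node *dirty* if its interval meets $\Gamma$. We allocate new copies of the dirty nodes, in a layout that any thread can compute from $\Gamma$. All other index nodes are reused from the inputs. For each slot, we fill the dirty nodes in parallel as follows.

- One thread per critical level traces that level and writes its entry. It also writes the pointer to each dirty node in which it is the smallest critical level.
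- One thread per gap traces a level of that gap to identify the input tree. A dirty node that overlaps the gap contains one of the critical levels bordering it, so it lies on one of at most two root-to-leaf paths. The thread follows these paths in the input index. It then copies, in parallel, the entries of these nodes that lie wholly within the gap. They form at most $2D$ runs of at most $f$ words each.

Every entry of a dirty node is covered by exactly one of these two cases, so the resulting indexes are correct.

### 5.3 Cost Analysis

*Proof of Theorem 3.* An input tree has $O(h)$ defects, and its indexes have $O(h)$ entries. By Lemma 9, $\mathsf{Prepare}$ takes $O(h)$ I/Os. Each carry adds at most one node to any level, so the level of the original root ends with $O(h)$ nodes. The height therefore grows by only $O(\log h)$.

In Steps 1 and 3, a group with $e$ members takes $O(1)$ span and $O(e)$ work. These steps take $O(\log_Bd)$ span and $O(d)$ work in total.

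In Step 2, stage $j$ starts $O(d/B^{j-1})$ traces, each of cost $O(j+D)$. The traces are independent. So this step takes $O(\log_Bd+D)$ span and $O(dD)$ work.

In Step 4, we have $|\Gamma|=O(\min(d,h))$. The span is $O(\log_Bd+D+\log_Bf)$, and the work is

$$O\big(|\Gamma|\log_Bd+|\Gamma|\,D(1+f/B)\big).$$

The first term is $O(d\log_Bh)$, and $\log_Bh=O(D\log_Bf)=O(D(1+f/B))$. Substituting $f=O(h^{1/D})$ gives both stated bounds.

A call accesses only fresh memory and the nodes and indexes of its own arguments. Distinct trees share no memory. The implementation is therefore explicit and race-free. ∎

*Proof of Corollary 4.* For the upper bound, take $D=\lceil\sqrt{\log_Bh}\rceil$. If $D=1$, then $h\le B$ and the work is $O(d)$. Otherwise $h^{1/D}\le\sqrt h$, and the work is $O(d\sqrt{h\log h})$.

For the lower bound, reading $d$ handles takes $\Omega(d/B)$ I/Os, so $W\le B^S$ gives $S=\Omega(\log_Bd)$. Theorem 1 supplies the other term. ∎

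The trade-off in Theorem 1 is also tight over a range of spans. For $d=2$ and $\sqrt{\log_Bh}\le D\le\log h/\log(B\log h)$, Theorem 3 gives $S=O(D)$ and $D\log(BW)=O(\log h)$.

## 6 Conclusion

We have shown that the doubly logarithmic term in the fast join of [10] can be reduced but not removed. For deterministic, explicit, race-free implementations, its optimal value is $\Theta(\sqrt{\log_B\log_Bn})$, and a multi-way join needs to pay it only once.

Three questions remain open. Does the span bound hold when calls on different trees may race? Can randomization reduce the expected span? Finally, for constant $B$, can the factor of $\log\log\log n$ between Theorem 2 and the work of Theorem 3 be closed?

## Appendix A Related Work

Kaplan and Tarjan [11] gave sorted lists with doubly logarithmic catenation time. Section 5 borrows their ideas of indexing the spines and controlling splits with redundant counters, and the counters go back to [7].

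Brodal, Makris and Tsichlas [6] achieved constant worst-case join time with logarithmic search and update time. Their structure is not a B-tree and is not subject to the rank condition of Section 2, so our lower bounds do not apply to it.

Akhremtsev and Sanders [1] use spine arrays to join $d$ preprocessed $(a,b)$-trees in $O(d)$ sequential time. This shows that lower bounds like ours must concern the worst case. Their constant-time PRAM join relies on dedicated processors that remain active between calls.

Blelloch et al. [4] gave set operations with $O(\log n)$ span in the binary-forking model. More recently, De Man and Dhulipala [8] gave batch joins on treaps with $O(\log n)$ span with high probability. Men et al. [12] gave batch updates on B⁺-trees with polylogarithmic span. We are not aware of an earlier superconstant lower bound for join that permits arbitrary auxiliary data.

Our hierarchy of joins follows the adversaries for worst-case union-find [5, 9, 2], and Appendix B applies the chronogram method of Fredman and Saks [9]. The round-by-round argument of Section 4.3 is in the spirit of pointer chasing [13]. The new ingredients are Lemma 5, which turns a join into such a search, and the use of race-freedom to bound the number of rounds.

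## Appendix B The Work Lower Bound

*Proof of Theorem 2.* Put $K=Cq$ for a large integer constant $C$, and put $r=2W$ and $L=K^r$. Suppose that $L\le h^{1/10}$. We use the instance of Section 4.2 with a $K$-ary hierarchy of depth $r$.

This time every hierarchy node receives $P$ trees, and leaf $i$ receives pool $i$. For each non-root node $y$, choose a permutation $\pi_y$ of $[P]$. Tree $p$ of an internal node is the left-to-right join of the trees $\pi_y(p)$ of its children $y$.

*Epoch $j$* builds all trees at depth $j$, one call at a time. The epochs run in the order $r-1,\dots,0$, so those after epoch $j$ make fewer than $PK^j$ calls in total. Label each written block with the last epoch that wrote to it.

For each final tree $p$ and each leaf $i$, use Lemma 6 to fix a test that touches the constituent of $p$ from pool $i$. A test accesses at most $r/2$ blocks. So there is an epoch $j$ such that at least half of these $PL$ tests access no block labeled $j$.

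Consider the $N=PK^{j+1}$ pairs $(p,y)$ with $y$ at depth $j+1$. Call a pair *good* if one of the tests that avoid label $j$ belongs to $p$ and to a leaf below $y$. At least half of the pairs are good. We encode all the permutations by writing:

1. the number $j$;
2. the permutations at depths other than $j+1$, encoded optimally as one tuple;
3. the final handles, and the addresses and final contents of all blocks written after epoch $j$, in $O(PK^jq\log n)$ bits;
4. one bit per pair, saying whether it is good;
5. for each good pair, the name $(i,s)$ of its test and the position of the correct constituent among the at most $2q$ pool trees that the test touches, in $O(\log h)$ bits;
6. for each other pair $(p,y)$, the number of the tree at $y$ that goes into final tree $p$, in $\lceil\log P\rceil$ bits.

The decoder runs the epochs before $j$ and then applies item 3. The resulting memory is correct except on blocks labeled $j$, so the decoder can run the test of each good pair $(p,y)$. This reveals a constituent of $p$ below $y$. The deeper permutations then identify the tree at $y$ that contains it.

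The decoder now knows, for every pair $(p,y)$, which tree at $y$ goes into $p$. The shallower permutations give the same information for the parent of $y$. As $p$ ranges over $[P]$, these determine $\pi_y$.

All items other than item 2 together take

$$N\left(\tfrac12\log P+O(\log h)+O\left(\frac{\log n}{C}\right)\right)\le\tfrac23N\log P$$

bits, for $C$ and $h$ large enough. But the permutations at depth $j+1$ account for $K^{j+1}\log(P!)\ge N(\log P-2)$ bits. So every choice of permutations has an encoding at least two bits shorter than the logarithm of the number of choices, which is impossible.

Hence $K^{2W}>h^{1/10}$, that is, $W\log(BW)=\Omega(\log h)$. Either $W\ge\log h$ or $\log(BW)\le\log(B\log h)$, and the theorem follows in both cases. ∎
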